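# Cranial Vault Remodeling with Rearrangement: A Polylogarithmic Approximation on Regular Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In full-vault surgery for craniosynostosis, a region of the skull is cut into pieces, which are moved to new positions to approximate an ideal shape. Drake et al. solved the one-dimensional problem when the pieces keep their order, proved it inapproximable with rearrangement, and left surfaces to future work.

We give an approximation algorithm for surfaces with rearrangement. The two vaults are triangulated discs with at most $n$ faces, and the deformed one satisfies a mesh regularity condition. Pieces have no holes and are placed face to face without overlap. Dissimilarity is a mismatch, such as the difference in curvature, weighted by a power of the diameter of the piece. In this model we approximate the minimum cut length within a factor $O(\log^6 n)$ in randomized polynomial time. The prescribed bound on dissimilarity, per piece or in total, is never exceeded. For curves with unit segments and the same costs, any bound attainable with $k$ cuts is attained in randomized polynomial time with $O((k+1)\log^5 n)$ cuts.

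**Keywords:** Surgical planning, Approximation algorithms, Dissection, Randomized greedy matching

## 1 Introduction

Craniosynostosis is corrected by cutting bone and fitting it to a template. Drake et al. [1] describe two such procedures. In the first, a strip of bone called the *bandeau* is bent at a few incisions. In the second, pieces are cut from the *full vault* and may be reattached anywhere. They model the bandeau as a curve and find optimal incisions by dynamic programming. As a step towards the full vault they also allow the pieces of the curve to be rearranged. Deciding whether a given number of cuts yields a perfect fit is then strongly NP-hard, so the dissimilarity cannot be approximated.

This leaves open whether rearrangement can be planned with any guarantee. We show that it can, on surfaces as well as curves, if the quality of fit is fixed and the amount of cutting is approximated.

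There are three obstacles. A well-fitting piece may occupy a place that another piece needs, and repairing such conflicts can multiply the cuts. Approximate fit is not transitive, so repairs also accumulate error. Finally, the pieces of a surface have exponentially many possible shapes.

### 1.1 Related Work

Drygala [2] formulated a simplified vault problem, proved it NP-hard and tested heuristics. Rundström [3] studied an integer program and a local ratio approach. We know of no earlier polylogarithmic guarantee for the cut length needed to rearrange one surface into another.

For curves and exact fit, the problem is essentially Minimum Common String Partition. That problem is APX-hard [4] and fixed-parameter tractable [5]. The closest earlier result to ours is the $O(\log n\log^* n)$-approximation that follows from Cormode and Muthukrishnan [6]. It is better than our bound in that special case, but its parsing technique relies on a linear order and on exact equality of letters. Repeatedly taking a longest common piece loses a polynomial factor, even for strings [7].

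In geometry, dissecting one polygon into another with the fewest pieces is hard to approximate [8]. Matching subcurves of two curves under the weak Fréchet distance has a 2-approximation when the subcurves may overlap [9].

Our analysis borrows several ideas. The exchange argument in Lemma 4.2 follows work on greedy matching by Reingold and Tarjan [10] and, for concave costs, by Ottolini and Steinerberger [11]. Random radii with nearly exponential tails come from low-diameter decompositions [12]. The decay of degrees in random greedy processes appears in [13], and the stability of such processes under small changes in [14].

### 1.2 Our Contributions and Outline

Section 2 defines the Vault Reshaping Problem. Section 3 presents the algorithm and our main result, an $O(\log^6 n)$-approximation on regular meshes, together with its counterpart for curves. Section 4 contains the analysis. Its main point is a conservation law: fitting bone against an earlier cut moves that cut elsewhere in the unused material, but does not duplicate it. Section 5 shows that the exact problems are NP-hard.

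Our dissimilarity measures grow with the diameter of a piece, and the proof needs this. We make no claim for the area-between-curves objective used in the experiments of [1].

## 2 Computational Models

### 2.1 Vault Reshaping Problem

The deformed vault $F$ and the ideal vault $G$ are oriented triangulated discs with $|F|\le |G|=n$ faces. We assume $n\ge10$. The distance between two faces is measured in the dual graph, which *joins* faces that share a side. The ball $B(x,r)$ is the subgraph induced by the faces within distance $r$ of $x$.

An *alignment* $\pi:x\to y$ is one of the three orientation-preserving identifications of a face $x$ with a face $y$, each in either vault. An instance may restrict the alignments to any family closed under inverses and composition, for example to the congruences.

A *patch* is a connected subgraph of either dual graph. A *placement* $\varphi$ of a patch $P$ gives each face $x\in P$ an alignment $\varphi_x:x\to\varphi(x)$. The images must be distinct, and the alignments of faces joined in $P$ must agree on their common side. The image of $P$ is again a patch. A placement of $P$ is determined by any one of its alignments.

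We have oracle access to a *mismatch* $\theta(\varphi)\ge0$ with two properties:

- Restricting $\varphi$ to a smaller patch does not increase $\theta$.
- $\theta(\varphi^{-1})=\theta(\varphi)$ and $\theta(\psi\circ\varphi)\le\theta(\psi)+\theta(\varphi)$.

A *plan* chooses a connected set $\Gamma$ of edges of $F$ that contains the boundary. Deleting the joins across $\Gamma$ splits the dual graph into *pieces*. Connectivity of $\Gamma$ means that the pieces have no holes. The plan also chooses a placement $\varphi_P$ of each piece $P$ in $G$, and the images must be disjoint. Every plan thus leaves exactly $|G|-|F|$ faces uncovered, so no uncoverage penalty is needed.

Let $|P|$ be the number of faces of $P$, and let $D(P)$ be the largest distance in $F$ between two of them. Given a tolerance $\varepsilon\ge0$, our first problem is

$$\min |\Gamma|\quad\text{s.t.}\quad \theta(\varphi_P)\,D(P)^2\le\varepsilon\ \text{ for every piece }P. \tag{VR-max}$$

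Given an exponent $q\ge1$ and a budget $\Delta\ge0$, the second is

$$\min |\Gamma|\quad\text{s.t.}\quad \sum_P |P|\,\theta(\varphi_P)\,D(P)^q\le\Delta. \tag{VR-sum}$$

A single face has $D=0$, so it may use any permitted alignment at no cost. We count oracle calls and real arithmetic, including powers, at unit cost.

### 2.2 Choosing the Dissimilarity

To interpret these costs, suppose that the vaults are surfaces in $\mathbb R^3$ made of unit equilateral triangles. The theorems do not need this assumption.

**Bending.** Let $\theta(\varphi)$ be the largest difference between the signed dihedral angle at a join and the angle at its image. Move the patch rigidly so that one face lies on its image. Along a path of $j$ joins from that face, correcting the $i$-th angle moves the last face by at most $(j-i+1)\theta$. The last face is therefore within $j^2\theta$ of its image. So $\theta D^2$ is the second-order estimate of the gap between bone and template, and $|P|\theta D^2$ estimates the volume between them.

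**Tilt.** Let $\theta(\varphi)$ be the minimum, over rotations $O$, of the largest value of $\|Oe-\varphi(e)\|$ over the side vectors $e$ of the patch. The gap after $j$ joins is at most $(j+1)\theta$. The volume estimate now corresponds to $q=1$.

On rough surfaces these estimates can be much larger than the true gap. When $\varepsilon=0$ or $\Delta=0$, both choices ask for pieces congruent to their images.

### 2.3 Regular Meshes and Curves

Let $b$ be the number of boundary edges of $F$. A *boundary face* is a face with a side on the boundary. We call $F$ *$\kappa$-regular* if:

1. every vertex has degree at most $\kappa$;
2. $|B(x,r)|\le\kappa r^2$ for all faces $x$ and integers $r\ge1$;
3. $|B(x,r)|\ge r^2/\kappa$ whenever this ball contains no boundary face;
4. $|F|\le\kappa b^2$.

These conditions say that area scales as it does in a uniform mesh of a dome. We assume nothing of this kind about $G$.

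In the version for *curves*, $F$ and $G$ are paths of unit segments. The segments play the role of faces and their endpoints that of sides. We drop the connectivity of $\Gamma$ and count the interior cuts.

## 3 Randomized Greedy Algorithm

**Theorem 3.1.** *Fix $\kappa$. There is a randomized polynomial-time algorithm which, given a feasible instance of (VR-max) or (VR-sum) with $F$ $\kappa$-regular, returns with probability at least $1/2$ a feasible plan whose cut length is $O(\log^6 n)$ times the minimum.*

**Theorem 3.2.** *For curves, suppose that an instance of either problem has a feasible plan with $k$ cuts. Then a randomized polynomial-time algorithm returns with probability at least $1/2$ a feasible plan with $O((k+1)\log^5 n)$ cuts.*

Feasibility can be checked, so repetition makes the failure probability exponentially small.

### 3.1 The Reach of an Alignment

The algorithm has parameters $Q\ge2$ and $\varepsilon\ge0$. For (VR-max) we take $Q=2$ and the given $\varepsilon$. For (VR-sum) we take $Q=q+1$, run the algorithm with $\varepsilon=\Delta/m$ for each $m=1,\dots,n$, and keep the best feasible plan.

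Let $\pi:x\to y$ be an alignment and let $1\le r<n$ be an integer. If $\pi$ extends to a placement $\varphi$ of $B(x,r)$ whose image is exactly $B(y,r)$, put $\theta_r(\pi)=\theta(\varphi)$. Otherwise put $\theta_r(\pi)=\infty$. Also put $\theta_n(\pi)=\infty$. The *reach* $R(\pi)\in[1,n]$ is defined by

$$R(\pi)^{-Q}=\max_{1\le r\le n}\ \min\{r^{-Q},\ \theta_r(\pi)/\varepsilon\}. \tag{3.1}$$

Here $0/0=0$, and $a/0=\infty$ for $a>0$. Informally, the reach is the radius up to which $\pi$ gives an acceptable fit.

**Lemma 3.3.** *Let $\pi:x\to y$ have reach $R$.*

*(a) If $1\le r<R$, then $\theta_r(\pi)\le\varepsilon R^{-Q}$. In particular $\pi$ extends to $B(x,r)$.*

*(b) If $\pi'$ is the alignment that this extension gives to a face at distance $j<R$ from $x$, then $R(\pi')\ge R-j$.*

*(c) The function $R^{-2}$ is invariant under inversion and subadditive under composition.*

**Proof:** For (a), $r^{-Q}>R^{-Q}$, so (3.1) forces $\theta_r(\pi)/\varepsilon\le R^{-Q}$.

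For (b), write $\pi':x'\to y'$ and let $r<R-j$. The extension of $\pi$ is a graph isomorphism from $B(x,r+j)$ to $B(y,r+j)$, and it preserves distance from the centre. Paths of length at most $r$ from $x'$ or $y'$ stay in these balls. Hence it maps $B(x',r)$ onto $B(y',r)$, and $\theta_r(\pi')\le\theta_{r+j}(\pi)\le\varepsilon R^{-Q}$. For $r\ge R-j$ we have $r^{-Q}\le(R-j)^{-Q}$. So every term of (3.1) for $\pi'$ is at most $(R-j)^{-Q}$.

For (c), each $\theta_r$ has both properties. They are preserved by truncation, by taking maxima, and by raising to the power $2/Q\le1$. ∎

### 3.2 The Algorithm

Put $\rho(\pi)=R(\pi)/50$ and $A=\lceil25\ln n\rceil$. A *graft* is a pair $(\pi,t)$, where $\pi:x\to y$ is an alignment from $F$ to $G$ and $t$ is an integer with $0\le t<\rho(\pi)$. Its *slack* is $\rho(\pi)-t$ and its *weight* is $(\rho(\pi)-t)^A$. There are at most $3n^3$ grafts.

Initially all faces of both vaults are *free*. To perform a graft, let $\varphi$ be the extension of $\pi$ to $B(x,t)$. For every face $z$ of this ball such that $z$ and $\varphi(z)$ are both free, assign $z$ to $\varphi(z)$ by $\varphi_z$ and mark both faces *used*. A graft is *useful* if it would assign at least one face.

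**Step 1.** While $F$ has a free face, perform a useful graft chosen with probability proportional to its weight.

**Step 2.** Let $Y$ be the set of faces of $F$ that have a neighbour assigned by a different graft. For $s=1,2,4,\dots$, choose a maximal set $Y_s\subseteq Y$ whose faces are at distance more than $s$ from all boundary faces and more than $2s$ from each other. Take a shortest dual path from each face of $Y$ to the nearest face that is a boundary face or lies in $Y_1$. Likewise take one from each face of $Y_s$ to the nearest face that is a boundary face or lies in $Y_{2s}$. Let $\Gamma$ consist of the boundary and all sides of all faces on these paths.

The set $Y_s$ is empty for $s\ge n$, so $\Gamma$ is connected. Every piece is assigned by a single graft, which supplies its placement. The output is therefore a plan, and the running time is polynomial.

For curves, we replace Step 2 by cutting between neighbours assigned by different grafts.

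## 4 Analysis

An *assignment* gives every face of $F$ an alignment to $G$, with distinct images. Let $\Phi$ be the minimum of $\sum 1/\rho(\pi)$ over all assignments. We first bound $\Phi$ in terms of an optimal plan, and then bound the output in terms of $\Phi$.

### 4.1 A Lower Bound on the Optimum

Fix a feasible plan with cut set $\Gamma^*$ and put $L=|\Gamma^*|$. Let $u(x)$ be the larger of $1$ and the distance from $x$ to the nearest face with a side in $\Gamma^*$. Put $U=\sum_{x\in F}1/u(x)\le n$.

**Lemma 4.1.** *For (VR-max), $\Phi\le50U$. For (VR-sum) with $m=\lceil U\rceil$, $\Phi\le100m$. Moreover, $U=O(L\log n)$ if $F$ is $\kappa$-regular, and $U=O((k+1)\log n)$ for a curve with $k$ cuts.*

**Proof:** Let $x$ lie in the piece $P$, and let $\pi$ be its alignment in the plan. Write $R=R(\pi)$ and $\theta=\theta(\varphi_P)$.

If $1\le r<u(x)$, no face of $B(x,r)$ has a side in $\Gamma^*$. So $\varphi_P$ maps the neighbours of each such face onto the neighbours of its image. Being injective, it maps $B(x,r)$ isomorphically onto $B(\varphi_P(x),r)$, and $\theta_r(\pi)\le\theta$. Hence

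$$R^{-Q}\le\max\{u(x)^{-Q},\ \theta/\varepsilon\}.$$

Suppose that $R<u(x)$. Then $R^{-Q}\le\theta/\varepsilon$, so $\theta>0$. Also $u(x)\ge2$, and a shortest path from $x$ to a face with a side in $\Gamma^*$ stays in $P$. Thus $D(P)\ge u(x)>R$, and feasibility gives $\varepsilon>0$.

For (VR-max) we obtain $\theta D(P)^2>\theta R^2\ge\varepsilon$, a contradiction. So $R\ge u(x)$ for all $x$, and $\Phi\le50U$.

For (VR-sum) we obtain $1/R\le\theta R^q/\varepsilon\le\theta D(P)^q/\varepsilon$. The faces with $R<u(x)$ therefore contribute at most $\Delta/\varepsilon=m$ to $\sum1/R$. The others contribute at most $U\le m$. So $\Phi\le100m$.

It remains to bound $U$. We claim that $O(rL)$ faces have $u(x)\le r$, for each integer $r\ge1$. If $r>L$, this follows from $|F|\le\kappa b^2\le\kappa L^2$. If $r\le L$, traverse the connected set $\Gamma^*$ by a walk of length $2L$, and mark a face at every $r$-th edge. Vertex degrees are bounded, so every face with $u(x)\le r$ lies within distance $O(r)$ of one of the $O(L/r)$ marks. Condition 2 gives the claim. Summing over $r=1,2,4,\dots$ gives $U=O(L\log n)$.

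On a curve, each of the $k+1$ pieces contributes $O(\log n)$ to $U$. ∎

### 4.2 Errors Do Not Accumulate

At any moment, let $H$ be the largest value of $\rho$ among the alignments from a free face of $F$ to a free face of $G$. It never increases. For $x\in F$, let $H_x$ be its value just before $x$ is assigned. Call a useful graft *greedy* if its slack is at least $4H/5$.

**Lemma 4.2.** *On a feasible instance the following hold.*

*(a) Every free face of $F$ has an alignment to a free face of $G$. In particular, Step 1 finishes.*

*(b) While all grafts performed have been greedy, at most $H\Phi$ faces of $F$ are free.*

*(c) If all grafts performed so far, except possibly the last, were greedy, then the sum of $1/H_x$ over the assigned faces $x\in F$ is at most $10\Phi$.*

**Proof:** We maintain an assignment $N$ of the free faces of $F$ to free faces of $G$, starting from one that attains $\Phi$. Let $\Psi=\sum_{\pi\in N}1/\rho(\pi)$. We process the faces assigned by a graft one at a time, keeping $H$ at its value before the graft. Every alignment in $N$ has $1/\rho\ge1/H$.

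Suppose that $x$ is assigned to $y$ by $\pi'$. If $N$ sends no other face to $y$, delete the alignment of $x$ from $N$. Then $\Psi$ drops by at least $1/H$.

Otherwise $N$ contains alignments $x\to y'$ and $x'\to y$ with $x'\ne x$. Replace them by the composition $x'\to y\to x\to y'$. In both cases $N$ remains an assignment of the free faces, which proves (a).

Let $\alpha,\beta\ge1/H$ be the values of $1/\rho$ on the two replaced alignments. If the graft is greedy, Lemma 3.3(b) shows that $\rho(\pi')$ is at least its slack, and hence at least $4H/5$. By Lemma 3.3(c), $\Psi$ drops by at least

$$\alpha+\beta-\sqrt{\alpha^2+\beta^2+\frac{25}{16H^2}}\ \ge\ \frac{2-\sqrt{57/16}}{H}\ \ge\ \frac1{10H}.$$

The first inequality holds because its left side increases in $\alpha$ and in $\beta$.

So each face $x$ assigned by a greedy graft lowers $\Psi$ by at least $1/(10H_x)$. Each free face of $F$ contributes at least $1/H$ to $\Psi\le\Phi$, which proves (b). For (c), let $\Psi$ be the value before the last graft. The earlier faces contribute at most $10(\Phi-\Psi)$, and those of the last graft at most $\Psi$. ∎

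### 4.3 Cuts Do Not Multiply

We run Step 1 in continuous time. Each graft has an independent Poisson clock whose rate is its weight, and is performed when its clock rings if it is useful. This does not change the distribution of the output.

The *load* $h_z(\tau)$ of a face $z$ of either vault is the total weight of the grafts that would use $z$ at time $\tau$. It is nonincreasing in $\tau$, and it is at most $W=3n^{A+3}$. Put $\ell=3\ln n$. Let $T$ be the first time at which one of the following happens:

1. all faces of $F$ are assigned;
2. a graft that is not greedy is performed;
3. $\int_0^\tau h_z=\ell$ for some face $z$.

The run is *good* if neither 2 nor 3 happens.

**Lemma 4.3.** *The run is good with probability at least $3/4$. In every run, $T\le50^A\ell$, and $h_z(\tau)\le\min\{W,\ell/\tau\}$ for all $z$ and all $\tau\le T$.*

**Proof:** While $F$ has a free face, some useful graft $(\pi,0)$ has weight $H^A$. So the next graft fails to be greedy with probability at most $3n^3(4/5)^A\le3n^{-2.5}$. At most $n$ grafts are performed.

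A face is used at rate $h_z$, so its integrated load reaches $\ell$ with probability at most $e^{-\ell}=n^{-3}$. The total probability of failure is at most $3n^{-1.5}+2n^{-2}<1/4$.

For $\tau\le T$, monotonicity gives $\tau h_z(\tau)\le\int_0^\tau h_z\le\ell$. By Lemma 4.2(a), every free face of $F$ has load at least $50^{-A}$. This bounds $T$. ∎

Define

$$\Lambda=\int_0^{50^A\ell}\min\{W,\ell/\tau\}\,d\tau=\ell\bigl(1+\ln(50^AW)\bigr)=O(\log^3n).$$

For an integer $s\ge1$, let $X_s$ be the number of faces $z\in F$ such that $B(z,s)$ is not assigned entirely by one graft. The next lemma is the main step.

**Lemma 4.4.** *$\mathbb E[X_s\mathbf 1_{\rm good}]=O(s\,\Phi\log^4n)$.*

**Proof:** Call the balls $B(z,s)$ of both vaults *cells*, with one cell for each centre $z$. A cell is *whole* if all its faces are free, *spent* if none is, and *mixed* otherwise.

Consider a graft $(\pi,t)$ with $\pi:x\to y$, and a cell. Let $j$ be the distance from the centre of the cell to whichever of $x,y$ lies in the same vault. The graft *covers* the cell if $j+s\le t$. As in Lemma 3.3(b), its placement maps the covered cells of $F$ isomorphically onto the covered cells of $G$. This gives each covered cell a *partner*.

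When a graft uses a face of a whole cell, one of three events occurs at that cell:

- a *graze*, if the graft does not cover the cell;
- a *clean match*, if it covers the cell and the partner is whole;
- a *transfer*, if it covers the cell and the partner is mixed.

Each cell undergoes at most one event. Put $H^*=20sA\Lambda$. An event is *early* if it occurs no later than $T$, and $H\ge H^*$ just before it. Let $Z$ and $M$ be the numbers of early grazes and early transfers. We use repeatedly that the expected number of events equals the expected time integral of their rate.

*Transfers.* A clean match leaves both partners spent. In a transfer, the whole cell becomes mixed. Its partner becomes spent, because each free face of the partner is paired with a free face. Thus only a graze can increase the number of mixed cells. While early events are possible, there are therefore at most $Z$ mixed cells.

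Choose a free face $z$ in a mixed cell. Every transfer that has this cell as partner uses $z$. Such transfers occur at rate at most $h_z(\tau)\le\min\{W,\ell/\tau\}$. Summing over the mixed cells and integrating gives

$$\mathbb E M\le\Lambda\,\mathbb E Z. \tag{4.1}$$

*Grazes.* Let $Z'$ count the early grazes made by greedy grafts. A graft that is not greedy stops the process, so before time $T$ there are at most $Z'$ mixed cells in the early phase. The argument for (4.1) therefore gives the stronger bound

$$\mathbb E M\le\Lambda\,\mathbb E Z'. \tag{4.2}$$

Fix a state with $H\ge H^*$, a whole cell, and an alignment $\pi$ for which some greedy graft $(\pi,t)$ would graze the cell. With $j$ as above, put $\sigma=\rho(\pi)-j-s$.

A graze requires $j-s\le t<j+s$. So at most $2s$ values of $t$ give a graze, and each has slack at most $\sigma+2s$. One of them is greedy, so

$$\sigma\ge\tfrac45H-2s\ge\tfrac35H\ge12sA.$$

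The grazing grafts with alignment $\pi$ thus have total weight at most $2s(\sigma+2s)^A\le3s\sigma^A$.

Now consider the grafts $(\pi,t')$ with $j+s\le t'<\rho(\pi)$. Each covers the cell. Each extends the placement of the grazing graft, so it also uses a face of the cell. It therefore causes a clean match or a transfer. These grafts have total weight

$$\sum_{0\le i<\sigma}(\sigma-i)^A\ \ge\ \frac{\sigma^{A+1}}{A+1}.$$

The ratio of the two totals is at most $3s(A+1)/\sigma\le10sA/H$. Summing over alignments and cells and integrating, we get

$$\mathbb E Z'\le10sA\cdot\mathbb E\sum\frac1H,$$

where the sum is over the early clean matches and transfers.

A clean match uses the centre of its cell. Each assigned face $x\in F$ therefore accounts for at most two clean matches, one at $x$ and one at its image. By Lemma 4.2(c), clean matches contribute at most $20\Phi$ to the sum. Transfers contribute at most $M/H^*$. With (4.2),

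$$\mathbb E Z'\le200sA\Phi+\frac{10sA\Lambda}{H^*}\,\mathbb E Z'=200sA\Phi+\tfrac12\,\mathbb E Z'.$$

Since $Z'\le2n$, it follows that $\mathbb E Z'\le400sA\Phi$ and $\mathbb E M\le400sA\Lambda\Phi$.

*Counting.* Consider a good run, in which $Z=Z'$. Every cell counted by $X_s$ undergoes a graze or a transfer. If that event is not early, the centre of the cell was free at the first moment with $H<H^*$. By Lemma 4.2(b), there are at most $H^*\Phi$ such centres in $F$. Hence $X_s\le Z'+M+H^*\Phi$, and

$$\mathbb E[X_s\mathbf 1_{\rm good}]=O(sA\Lambda\Phi)=O(s\,\Phi\log^4n).\qquad∎$$

### 4.4 Proofs of the Theorems

For (VR-sum) we consider the run with $m=\lceil U\rceil$.

**Proof of Theorem 3.1:** We first check feasibility. A piece with one face costs nothing. Any other piece $P$ lies in the ball of a graft $(\pi,t)$ with $1\le t<R/50$, where $R=R(\pi)$. By Lemma 3.3(a),

$$\theta(\varphi_P)\le\varepsilon R^{-Q},\qquad D(P)\le2t\le R/25.$$

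For (VR-max) this gives $\theta(\varphi_P)D(P)^2\le\varepsilon$.

For (VR-sum), consider a good run. Then $R=50\rho(\pi)\ge40H_x$ for every $x\in P$, so

$$\theta(\varphi_P)D(P)^q\le\frac{\varepsilon}{25R}\le\frac{\varepsilon}{1000H_x}.$$

By Lemmas 4.2(c) and 4.1, the total dissimilarity is at most $\varepsilon\Phi/100\le\varepsilon m=\Delta$.

We now bound the cut length. By maximality, every face of $Y$ is within distance $2s$ of $Y_s$ or of a boundary face. The paths from $Y$ in Step 2 thus have length at most $2$, and those from $Y_s$ have length at most $4s$. Hence

$$|\Gamma|\le b+O\Bigl(|Y|+\sum_s s|Y_s|\Bigr),$$

where $s$ ranges over the powers of two below $n$.

We have $|Y|=X_1$. The balls $B(y,s)$ with $y\in Y_s$ are disjoint, and each has at least $s^2/\kappa$ faces by Condition 3. Every face $z$ of such a ball is counted by $X_{s+1}$, since $B(z,s+1)\supseteq B(y,1)$. So $|Y_s|\le\kappa X_{s+1}/s^2$. Applying Lemma 4.4, and then Lemma 4.1 to an optimal plan, gives

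$$\mathbb E\bigl[(|\Gamma|-b)\mathbf 1_{\rm good}\bigr]=O(\Phi\log^5n)=O(L\log^6n).$$

Also $b\le L$. By Markov's inequality and Lemma 4.3, with probability at least $1/2$ the run is good and $|\Gamma|=O(L\log^6n)$. ∎

**Proof of Theorem 3.2:** Lemmas 3.3 and 4.2–4.4 and the feasibility argument do not use regularity, and they hold for curves with the same proofs. The number of cuts is at most $X_1$. By Lemmas 4.4 and 4.1, $\mathbb E[X_1\mathbf 1_{\rm good}]=O((k+1)\log^5n)$. Markov's inequality and Lemma 4.3 finish the proof. ∎

For (VR-max) with the bending mismatch of Section 2.2, the output also satisfies a bound on the true gap. Each piece lies in a ball of some radius $t$ whose mismatch satisfies $t^2\theta\le\varepsilon$. One rigid motion therefore brings all its faces within distance $\varepsilon$ of their images.

## 5 Hardness of the Exact Problems

The reduction in [1] restricts the permitted cut positions, which our model does not. The following adaptation marks those positions with folds.

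**Theorem 5.1.** *Problems (VR-max) and (VR-sum) are NP-hard with the bending mismatch and $\varepsilon=\Delta=0$. This holds for curves, and for $\kappa$-regular vaults with an absolute constant $\kappa$.*

**Proof:** An instance of 3-Partition consists of integers $a_1,\dots,a_{3p}$ strictly between $S/4$ and $S/2$, with sum $pS$. It asks whether they can be split into $p$ groups of sum $S$. This problem is strongly NP-complete [15].

Fix angles $0<\alpha<\beta<\pi/2$. Let the curve $F$ consist of straight runs of lengths $a_1,\dots,a_{3p}$, joined by alternating turns $\pm\alpha$. Let $G$ consist of $p$ straight runs of length $S$, joined by alternating turns $\pm\beta$.

No turn of $F$ occurs in $G$, so a feasible plan cuts all $3p-1$ corners of $F$. If it makes no other cut, each run of $F$ lies inside one run of $G$. The total lengths agree, so this gives a 3-partition. Conversely, a 3-partition gives a feasible plan with $3p-1$ cuts.

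For vaults, replace each unit segment by a rhombus of two equilateral triangles. Join consecutive rhombi along parallel sides, and replace each turn by a fold. The resulting strips are regular, since their dual graphs are paths and all their faces are boundary faces. By the same argument, cut length $b+3p-1$ is feasible exactly when a 3-partition exists. ∎

In particular, Theorem 3.2 cannot hold with only $k$ cuts unless $\mathrm{NP}=\mathrm{RP}$.

## 6 Conclusion

For the dissimilarity measures considered here, the inapproximability caused by rearrangement disappears once polylogarithmically more cutting is allowed. This holds for the bandeau and, on regular meshes, for the full vault. The guarantee is asymptotic and its constants are large. We have not tested the algorithm on clinical data.

Three extensions remain open. The first is a comparable guarantee when the objective is the true volume between the surfaces, where Lemma 3.3(c) is no longer available. The second is to allow placements that do not respect the meshes. The third is to control the number and minimum size of the pieces as well as the length of the cuts.

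## References

1. J. Drake, M. Drygala, R. Fukasawa, J. Koenemann, A. Linhares, T. Looi, J. Phillips, D. Qian, N. Saber, J. Toth, C. Woodbeck, J. Yeung. Optimized cranial bandeau remodeling. arXiv:1912.10601.
2. M. Drygala. *Craniosynostosis Surgery: A Study of Rearrangement.* Master's thesis, University of Waterloo, 2020.
3. M. Rundström. *Two Combinatorial Problems from Craniosynostosis.* Master's thesis, University of Waterloo, 2022.
4. A. Goldstein, P. Kolman, J. Zheng. Minimum common string partition problem: hardness and approximations. *Electron. J. Combin.* 12, 2005.
5. L. Bulteau, C. Komusiewicz. Minimum common string partition parameterized by partition size is fixed-parameter tractable. arXiv:1305.0649.
6. G. Cormode, S. Muthukrishnan. The string edit distance matching problem with moves. *ACM Trans. Algorithms* 3, 2007.
7. M. Chrobak, P. Kolman, J. Sgall. The greedy algorithm for the minimum common string partition problem. *ACM Trans. Algorithms* 1, 2005.
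8. J. Bosboom, E. Demaine, M. Demaine, J. Lynch, P. Manurangsi, M. Rudoy, A. Yodpinyanee. Dissection with the fewest pieces is hard, even to approximate. arXiv:1512.06706.
9. H. Akitaya, M. Buchin, L. Ryvkin, J. Urhausen. The $k$-Fréchet distance. arXiv:1903.02353.
10. E. Reingold, R. Tarjan. On a greedy heuristic for complete matching. *SIAM J. Comput.* 10, 1981.
11. A. Ottolini, S. Steinerberger. Greedy matching in optimal transport with concave cost. arXiv:2307.03140.
12. N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica* 13, 1993.
13. G. Blelloch, J. Fineman, J. Shun. Greedy sequential maximal independent set and matching are parallel on average. *SPAA*, 2012.
14. K. Censor-Hillel, E. Haramaty, Z. Karnin. Optimal dynamic distributed MIS. *PODC*, 2016.
15. M. Garey, D. Johnson. *Computers and Intractability.* Freeman, 1979.
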